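# Linear programming with dependent matrix entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear programs in which some blocks of the constraint matrix are decision parameters, each ranging over a fixed compact convex semialgebraic set $\mathbf U$. We classify all such sets by two finiteness properties of the function $\max\{uAx : A\in\mathbf U\}$. If both hold, the problem is polynomial or NP-complete. If exactly one holds, it is in NP relative to an oracle for convex feasibility. If neither holds, it is complete for the existential theory of the reals, and it is undecidable with integer variables. The data range over a number field depending on $\mathbf U$. For a rational polytope rational data suffice and the middle case does not occur, so that the problem is polynomial, NP-complete or $\exists\mathbb R$-complete according to an explicit criterion.

**Keywords:** linear programming, variable data, dependent entries, reverse convex programming, existential theory of the reals.

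## 1. INTRODUCTION

In many linear models the decision maker chooses some coefficients together with the variables. Serafini [18] showed that, if the entries vary in independent intervals and the variables are nonnegative, one can compute the variables by linear programming and recover the matrix afterwards. He also pointed out that the method may fail when entries are related, although some relations, such as fixed ratios within a column, can be handled. In this paper we ask which relations can be handled, and how difficult the problem becomes with the others.

Several cases are known. Columns chosen independently from convex sets give the generalized programs of Dantzig and Wolfe [8, Ch. 22]. Special parameter structures of rank one give solution sets with linear boundaries [16], whereas unrestricted dependencies give arbitrary algebraic shapes [2]. The complexity of a matrix depending on a single scalar is studied in [7].

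There are also general results on adding constraints to linear programs. Bodirsky, Jonsson and von Oertzen [5] classify the piecewise linear extensions and derive NP-hardness from nonconvexity. Miltzow and Schmiermann [14] show that a convexly curved and a concavely curved inequality together give hardness for $\exists\mathbb R$. This is the class of problems reducible in polynomial time to the solvability of polynomial systems over the reals. They leave open the case of concave constraints alone.

Here we allow any relation among the entries of a block that is described by a compact convex semialgebraic set. We show that there are just two ways to avoid the simultaneous presence of the two curvatures: the block must act through finitely many columns or through finitely many rows, in a sense defined below. In both cases the problem reduces to a discrete choice followed by convex programming. In every other case it is $\exists\mathbb R$-complete. For polytopes the classification is exact. For general sets two of the six resulting classes are located only between a lower and an upper bound. We are not aware of an earlier classification, even for polytopes.

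Section 2 states the results. Section 3 treats the sets to which the two-phase method extends, and Section 4 gives examples. Section 5 proves the hardness results and Section 6 deals with polytopes. Section 7 uses duality to treat the remaining sets.

## 2. PROBLEM STATEMENT

Let $\mathbf U$ be a nonempty compact convex set of $p\times q$ matrices, described by a Boolean combination of polynomial inequalities with real algebraic coefficients. Let $C\subset\mathbb R^q$ be a product of copies of $\mathbb R_+$ and $\mathbb R$, so that each variable is declared nonnegative or free. Both $\mathbf U$ and $C$ are fixed. We consider

$$
\begin{aligned}
\min\quad & c\,z\\
& y^k=A^k x^k,\quad A^k\in\mathbf U,\quad x^k\in C \qquad k=1,\dots,N\\
& z\in P
\end{aligned}\tag{1}
$$

where $P$ is a polyhedron and $x^k,y^k$ are subvectors of $z$. The blocks $A^k$ are chosen independently of each other. Finitely many types of blocks can be merged into one block diagonal type.

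A bound on $cz$ can be included in $P$, so the recognition version of (1) is its feasibility problem. We denote it by $\mathrm{LP}(\mathbf U)$, and by $\mathrm{IP}(\mathbf U)$ if some components of $z$, not necessarily bounded, must be integer. The data belong to a fixed real number field $\mathbb K$ and are given by their coordinates in a fixed basis. Clearly $\mathrm{LP}(\mathbf U)\in\exists\mathbb R$.

For a row vector $u\in\mathbb R^p$ and a column vector $x\in\mathbb R^q$ define

$$h(u,x):=\max_{A\in\mathbf U}\,uAx$$

This function is continuous and semialgebraic, and it is convex and positively homogeneous in each argument. Since $h(\cdot,x)$ is the support function of $\mathbf Ux$,

$$y\in\mathbf Ux\iff uy\le h(u,x)\ \text{ for all }u\tag{2}$$

We say that $\mathbf U$ is

- *separable* if $h(u,\cdot)$ is linear on $C$ for every $u$;
- *column-finite* if $C$ is a finite union of polyhedral cones, on each of which $h(u,\cdot)$ is linear for every $u$;
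- *row-finite* if $\mathbb R^p$ is a finite union of polyhedral cones, on each of which $h(\cdot,x)$ is linear for every $x\in C$.

Let $\mathrm{Conv}(\mathbf U)$ be the feasibility problem for systems of weak and strict linear inequalities together with constraints on pairs $(t,B)$ of the two forms

$$t\ge0,\ B\in t\,\mathbf U\qquad\qquad \max_{A\in\mathbf U}\,\sum_{ij}b_{ij}a_{ij}\le t\tag{3}$$

Both forms define convex cones. If $\mathbf U$ is a projection of a spectrahedron, so are these cones [15], and $\mathrm{Conv}(\mathbf U)$ is a semidefinite feasibility problem. We write $\mathrm{NP}^{\mathrm{Conv}}$ for nondeterministic polynomial time with an oracle for $\mathrm{Conv}(\mathbf U)$.

**Theorem 1:** *For every $\mathbf U$ and $C$ there is a real number field $\mathbb K_0$ such that, for every fixed $\mathbb K\supset\mathbb K_0$, the problem $\mathrm{LP}(\mathbf U)$ is classified as follows.*

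| | row-finite | not row-finite |
|---|---|---|
| separable | in P | reducible to $\mathrm{Conv}(\mathbf U)$ |
| column-finite, not separable | NP-complete | NP-hard, in $\mathrm{NP}^{\mathrm{Conv}}$ |
| not column-finite | NP-hard, in $\mathrm{NP}^{\mathrm{Conv}}$ | $\exists\mathbb R$-complete |

*Moreover, both $\mathrm{Conv}(\mathbf U)$ and its complement belong to $\exists\mathbb R$.*

By the last statement, the oracle is not itself $\exists\mathbb R$-hard unless $\exists\mathbb R$ is closed under complement.

**Theorem 2:** *With the same data, $\mathrm{IP}(\mathbf U)$ is decidable if $\mathbf U$ is column-finite. It is undecidable if $\mathbf U$ is neither column-finite nor row-finite.*

We leave open the integer problem for sets that are row-finite but not column-finite.

Call a set *representable* if it is a projection of the feasible set of an instance of (1). Representable sets, and their affine preimages over $\mathbb K$, can be used as constraints in other instances.

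If $\mathbf U$ is a polytope, call an edge $[A,B]$ *critical* if $B-A$ has rank at least two and the edge is exactly the set of maximizers of $A'\mapsto uA'x$ for some $u$ and some $x\in\operatorname{int}C$.

**Theorem 3:** *Let $\mathbf U$ be a rational polytope and $\mathbb K=\mathbb Q$.*

*(i) If $\mathbf U$ has no critical edge, it is both row-finite and column-finite, and $\mathrm{IP}(\mathbf U)\in\mathrm{NP}$. The problem $\mathrm{LP}(\mathbf U)$ is polynomial if $\mathbf U$ is separable and NP-complete otherwise.*

*(ii) If $\mathbf U$ has a critical edge, every semialgebraic set defined over $\mathbb Q$ is representable, $\mathrm{LP}(\mathbf U)$ is $\exists\mathbb R$-complete and $\mathrm{IP}(\mathbf U)$ is undecidable.*

We use standard facts of semialgebraic geometry [4]. In particular, a satisfiable first-order condition with real algebraic coefficients has a real algebraic solution. Hence the finitely many cone generators, points and constants chosen in the proofs can be taken algebraic. They depend only on $\mathbf U$ and $C$, and $\mathbb K_0$ is the field they generate.

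## 3. THE TWO-PHASE METHOD

Let $Q\subset C$ be the cone generated by $v_1,\dots,v_s$, and suppose that $h(u,\cdot)$ is linear on $Q$ for every $u$. Then for $t\ge0$

$$\mathbf U\Big(\sum_j t_jv_j\Big)=\sum_j t_j\,\mathbf Uv_j$$

because these two compact convex sets have the same support function. Therefore the condition $x\in Q$, $y\in\mathbf Ux$ is equivalent to the solvability of

$$x=\sum_j t_jv_j,\qquad y=\sum_j B_jv_j,\qquad t_j\ge0,\quad B_j\in t_j\mathbf U\tag{4}$$

If $\mathbf U$ is separable we take $Q=C$, and (1) becomes one convex program. In a second phase each block is found from the convex condition $A\in\mathbf U$, $Ax=y$. If $\mathbf U$ is column-finite the same method applies after guessing one cone for each block, so that $\mathrm{LP}(\mathbf U)\in\mathrm{NP}^{\mathrm{Conv}}$.

For each guess, the projection of the feasible set on the integer variables is convex and semialgebraic. Whether such a set contains an integer point is decidable [11]. This proves the first part of Theorem 2.

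If $\mathbf U$ is row-finite, let $u_1,\dots,u_r$ be all the generators of its cones in $\mathbb R^p$. Both sides of the inequality in (2) are linear in $u$ on each cone. Hence, for $x\in C$,

$$y\in\mathbf Ux\iff u_iy\le h(u_i,x)\qquad i=1,\dots,r\tag{5}$$

If $\mathbf U$ is also column-finite, these constraints are linear on each cone $Q$. Linear programming over a fixed real number field is polynomial [3]. So $\mathrm{LP}(\mathbf U)$ is in NP in this case, and in P if $\mathbf U$ is separable.

Now suppose that $\mathbf U$ is not separable. Then there are rational $u$ and $x^0,x^1\in C$ such that

$$f(t):=h\big(u,(1-t)x^0+tx^1\big)$$

is not affine on $[0,1]$. Being convex, $f$ lies strictly below its chord on $(0,1)$. Hence the constraints

$$0\le t\le1,\qquad y\in\mathbf U\big((1-t)x^0+tx^1\big),\qquad uy\ge(1-t)f(0)+tf(1)$$

represent $t\in\{0,1\}$, and 0-1 programming reduces to $\mathrm{LP}(\mathbf U)$. This argument, in the manner of [5] and of Theorem 2 in [18], gives all the NP-hardness statements.

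## 4. SOME EXAMPLES

All six classes of Theorem 1 occur. In the following examples $C=\mathbb R^q_+$ and the norms are Euclidean.

1. For an interval matrix, $h$ is linear in $x$, and linear in $u$ on each orthant. The constraints (5) are $A^-x\le y\le A^+x$, as in [18].
2. For a column in the unit disc, $h=\|u\|\,x$. The set is separable and not row-finite.
3. For the doubly stochastic matrices of order $q\ge2$, $h$ is the scalar product of $u$ and $x$ after both have been sorted. The set has both finiteness properties and is not separable. So the problem is NP-complete, although for $q\ge3$ the polytope has edges of rank at least two.
4. For the $2\times2$ matrices with columns $e$ and $-e$, where $\|e\|\le1$, we have $h=\|u\|\,|x_1-x_2|$. The set is column-finite, but neither separable nor row-finite.
5. For a row in the unit disc, $h=|u|\,\|x\|$. The set is row-finite and not column-finite.
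6. For the Frobenius unit ball of $2\times2$ matrices, $h=\|u\|\,\|x\|$. The problem is $\exists\mathbb R$-complete.

Example 5 can express that a sum of Euclidean lengths is at least a given number. Removing the oracle from its upper bound would therefore require short certificates for comparisons of sums of square roots.

## 5. CURVED CONSTRAINTS FROM THE MATRIX ENTRIES

We first show that the failure of a finiteness property can be detected at a single point. Call $(u_0,x_0)$ a *crossing* if in a neighborhood of it $h=\max\{f_1,f_2\}$, where $f_1,f_2$ are analytic and semialgebraic, and at the point itself

$$f_1=f_2,\qquad \nabla_u(f_1-f_2)\ne0,\qquad\nabla_x(f_1-f_2)\ne0$$

**Lemma 1:** *If $\mathbf U$ is not column-finite, then $\mathbb R^p\times\operatorname{int}C$ contains a crossing or a point where $h$ is analytic and $\nabla^2_xh\ne0$. If $\mathbf U$ is not row-finite, the same holds with $\nabla_u^2h$ in place of $\nabla_x^2h$.*

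**Proof:** We prove the first statement with $u$ ranging over a full-dimensional polyhedral cone $V$. We use only the properties of $h$ listed before (2), so the second statement follows by exchanging the two arguments.

Assume that $\nabla_x^2h=0$ at all interior points of $V\times C$ where $h$ is analytic. The function $h$ is analytic outside a closed semialgebraic set of lower dimension. Take a cylindrical decomposition compatible with this set and with $V\times C$, in which the coordinates $u$ come first.

Let $W\subset V$ be an open cell, and let $Z_1,\dots,Z_s$ be the open cells of $V\times C$ above $W$. For $u\in W$ their fibers are nonempty, open and connected, and the union of the fibers is dense in $C$. On $Z_k$ the gradient $\nabla_xh$ is therefore an analytic semialgebraic function $\ell_k(u)$ of $u$ alone. By homogeneity $h=\ell_k(u)x$ on $Z_k$. By convexity and continuity,

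$$h(u,x)=\max_k\,\ell_k(u)\,x\qquad (u\in W,\ x\in C)$$

Discard repetitions among the functions $\ell_k$. For every $u\in W$, each remaining one attains the maximum on a nonempty open set.

For $k\ne l$ let $D:=\ell_k-\ell_l$. Call the pair *fixed* if all values of $D$ lie on one line through the origin. A fixed pair determines the hyperplane of $\mathbb R^q$ orthogonal to that line. Let $\mathcal H$ be the finite family of these hyperplanes, over all cells $W$.

Let $W'\subset W$ consist of the points $u$ such that $D(u)\neq0$ for all pairs and, for each pair that is not fixed, some partial derivative $\partial_iD(u)$ is not a multiple of $D(u)$. The set $W'$ is dense in $W$. Indeed, $D$ is analytic and not identically zero. If all its derivatives were multiples of $D\ne0$ on an open ball, then $D$ would have constant direction there, and by analyticity the pair would be fixed.

Suppose that, for all $u$ in all the sets $W'$, the function $h(u,\cdot)$ were linear on each chamber cut by $\mathcal H$ in $C$. By continuity this would hold for all $u\in V$, contrary to the hypothesis. So there are a point $u_0$ in some $W'$ and an open chamber on which $h(u_0,\cdot)$ is not linear. This chamber contains a $(q-1)$-dimensional convex piece $\Sigma$ of the common boundary of two linearity regions, say those of $\ell_k(u_0)$ and $\ell_l(u_0)$. The pair $k,l$ is not fixed, because the chamber meets no hyperplane of $\mathcal H$.

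No third function $\ell_j(u_0)x$ agrees with these two on all of $\Sigma$. Otherwise the three distinct vectors would be collinear, and the middle one could not attain the maximum on an open set. Furthermore, $\Sigma$ spans the hyperplane $D(u_0)x=0$, so some $\partial_iD(u_0)x$ does not vanish identically on $\Sigma$. A generic $x_0\in\Sigma$ thus gives a crossing, with $f_1=\ell_k(u)x$ and $f_2=\ell_l(u)x$. ■

**Theorem 4:** *If $\mathbf U$ is not column-finite, a set $\{(t,w):|t|\le\rho,\ w\le\psi(t)\}$ is representable. If $\mathbf U$ is not row-finite, a set $\{(t,w):|t|\le\rho,\ w\ge\varphi(t)\}$ is representable. Here $\rho>0$, and $\psi$ and $\varphi$ are analytic functions of the form $t^2+O(t^3)$.*

**Proof:** It suffices to represent $a\le f(t)$ for small $|t|$, with $f$ analytic and semialgebraic, where $f''(0)>0$ in the first case and $f''(0)<0$ in the second. We then subtract the tangent at $0$ and divide by $f''(0)/2$.

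We use the following observation. For fixed $u_0,u',x$ let $g(s):=h(u_0+su',x)$. The subgradients of $g$ at $s$ are the numbers $u'y$ for which $y$ maximizes $(u_0+su')y$ on the compact convex set $\mathbf Ux$. Hence

$$\max\{u_0y:\ y\in\mathbf Ux,\ u'y=b\}=g(s)-sb\qquad\text{if }b\in\partial g(s)\tag{6}$$

By Lemma 1 there are three situations to consider at a point $(u_0,x_0)$.

Suppose first that $h$ is analytic and $\nabla_x^2h\ne0$. This matrix is positive semidefinite, so $f(t):=h(u_0,x_0+tx')$ has $f''(0)>0$ for some $x'$. The constraints $y\in\mathbf U(x_0+tx')$, $a\le u_0y$ represent $a\le f(t)$.

Suppose next that $h$ is analytic and $\nabla_u^2h\ne0$. Take $x=x_0$ and choose $u'$ with $g''(0)>0$. Define $s(t)$ near $0$ by $g'(s(t))=g'(0)+t$. By (6), the constraints $y\in\mathbf Ux_0$, $u'y=g'(0)+t$, $a\le u_0y$ represent $a\le f(t)$ with

$$f(t)=g(s(t))-s(t)\,(g'(0)+t)$$

Here $f'(t)=-s(t)$, so that $f''(0)=-1/g''(0)<0$.

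Finally, suppose that the point is a crossing. Choose $u',x'$ such that the functions $g_i(s,t):=f_i(u_0+su',x_0+tx')$ satisfy $\partial_s(g_1-g_2)\ne0$ and $\partial_t(g_1-g_2)\neq0$ at the origin. The equation $g_1=g_2$ defines an analytic function $s=\sigma(t)$ with $\sigma(0)=0$ and $\sigma'(0)\ne0$.

At $s=\sigma(t)$, the subdifferential of $\max\{g_1,g_2\}$ in $s$ is the interval between $\partial_sg_1$ and $\partial_sg_2$. For small $t$ it contains a fixed neighborhood of some rational number $b_0$. Let $\kappa$ be rational. By (6), for small $|t|$ the constraints

$$y\in\mathbf U(x_0+tx'),\qquad u'y=b_0+\kappa t,\qquad a\le u_0y$$

represent $a\le f(t)$ with $f(t)=g_1(\sigma(t),t)-\sigma(t)(b_0+\kappa t)$. Now $f''(0)$ equals a constant minus $2\kappa\sigma'(0)$. It can therefore be given either sign, and a crossing provides both sets. ■

For the rest of this section let $\mathbf U$ be neither row-finite nor column-finite. Choose an integer $M\ge1$ and a rational $\rho\le1/(2M)$ such that both sets of Theorem 4 are representable and

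$$|\varphi(t)-t^2|\le M|t|^3,\qquad|\psi(t)-t^2|\le M|t|^3\qquad(|t|\le\rho)\tag{7}$$

With auxiliary variables we can impose any inequality having values of $\varphi$ on the smaller side and values of $\psi$ on the larger side.

**Proof of $\exists\mathbb R$-hardness in Theorem 1:** We follow the idea of [14] of working at a doubly exponentially small scale. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_i=1,\qquad\xi_i+\xi_j=\xi_k,\qquad\xi_i\,\xi_j=1\tag{8}$$

has a solution in $[1/2,2]^n$ [1]. Let $\Pi$ be the polytope given by the bounds and the linear equations, and let $L$ be the length of the instance. By the bound of [10] on nonzero minima of integer polynomials over compact sets, if $\Pi\neq\emptyset$ the minimum of $\sum(\xi_i\xi_j-1)^2$ on $\Pi$ is either zero or at least $2^{-2^{O(L)}}$.

Put $R:=141M$ and fix a positive rational $\varepsilon_0\le\min\{\rho/5,\,1/(3R)\}$. Impose

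$$\varphi(\varepsilon_k)/2\le\varepsilon_{k+1}\le2\,\psi(\varepsilon_k)\qquad k=0,\dots,J$$

By (7) these constraints allow $\varepsilon_{k+1}=\varepsilon_k^2$ and force $0<\varepsilon_{k+1}\le3\varepsilon_k^2$. Writing $\varepsilon:=\varepsilon_J$ and $\eta:=\varepsilon_{J+1}$, we have

$$0<\varepsilon\le2^{-2^J},\qquad 0<\eta\le3\varepsilon^2,\qquad R\eta\le\varepsilon$$

Introduce variables $X_i$ with $X\in\varepsilon\,\Pi$, which is a linear condition on $(X,\varepsilon)$. For each product equation put $a:=X_i+X_j$, $b:=X_i-X_j$ and impose

$$\varphi(a-R\eta)\le\psi(b)+\psi(2\varepsilon),\qquad\varphi(b)+\varphi(2\varepsilon)\le\psi(a+R\eta)\tag{9}$$

We have $\varepsilon\le a\le4\varepsilon$ and $|b|\le2\varepsilon$. Replacing $\varphi$ and $\psi$ by squares therefore changes each inequality by at most $(125+8+8)M\varepsilon^3=R\varepsilon^3$.

If (8) has a solution $\xi$, take $\varepsilon_{k+1}=\varepsilon_k^2$ and $X=\varepsilon\xi$. Then $a^2=b^2+4\varepsilon^2$. Both $a^2-(a-R\eta)^2$ and $(a+R\eta)^2-a^2$ are at least $R\varepsilon^3$, so (9) holds.

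Conversely, (9) implies

$$|a^2-b^2-4\varepsilon^2|\le R\varepsilon^3+R\eta\,(2a+R\eta)\le28R\varepsilon^3$$

Hence $\xi:=X/\varepsilon\in\Pi$ satisfies $|\xi_i\xi_j-1|\le7R\varepsilon$. For a suitable $J=O(L)$ the minimum above must then be zero, and (8) is solvable. ■

**Proof of undecidability in Theorem 2:** The block constraints are positively homogeneous. Multiply all constant terms in the representations of Theorem 4 by a new variable $\alpha\ge1$. For $|t|\le\rho\alpha$ this represents

$$w\ge\varphi_\alpha(t):=\alpha\,\varphi(t/\alpha),\qquad w\le\psi_\alpha(t):=\alpha\,\psi(t/\alpha)$$

By (7), both $\alpha\varphi_\alpha(t)$ and $\alpha\psi_\alpha(t)$ are within $M|t|^3/\alpha$ of $t^2$. In particular $\varphi_\alpha(t)\le1/2$ forces $\alpha\ge t^2$, and it holds for all large $\alpha$.

Given integer variables $a,b,c$, introduce real variables $T,\beta,\alpha$ with

$$T\ge\max\{12M,|a|,|b|,|c|\},\qquad\varphi_\beta(T)\le1/2,\qquad\varphi_\alpha(\beta)\le1/2$$

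Then $\alpha\ge T^4\ge12MT^3$, and $\alpha$ can be arbitrarily large. Impose

$$\varphi_\alpha(a)\le\psi_\alpha(b)+\psi_\alpha(c)+\psi_\alpha(2/3),\qquad
\varphi_\alpha(b)+\varphi_\alpha(c)\le\psi_\alpha(a)+\psi_\alpha(2/3)$$

After multiplication by $\alpha$, each of the four terms in an inequality is within $1/12$ of the corresponding square. Since $4/9\ge1/3$, the constraints can be satisfied if $a^2=b^2+c^2$. Conversely they imply $|a^2-b^2-c^2|\le7/9$, and hence $a^2=b^2+c^2$.

The equation $w=v^2$ is equivalent to $(w+1)^2=(w-1)^2+(2v)^2$, and products are linear combinations of squares. So every Diophantine equation can be written as an instance of $\mathrm{IP}(\mathbf U)$. The solvability of such equations is undecidable [13]. ■

## 6. POLYTOPES OF MATRICES

For polytopes the approximate squares can be replaced by exact multiplication. With arbitrary first-order formulas, any semialgebraic set that is not piecewise linear defines multiplication on an interval [12]. Here only intersections and projections are available.

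**Proof of Theorem 3:** (i) For each pair of vertices whose difference has rank one, write the difference as $ef$, with $e$ a column and $f$ a row. Cut $\mathbb R^p$ by the hyperplanes $ue=0$ and $\operatorname{int}C$ by the hyperplanes $fx=0$. Let $\Omega$ be a product of two of the resulting open chambers.

At a point of $\Omega$, two vertices can have the same value $uAx$ only if their difference $D$ has rank at least two. In that case the polynomial $uDx$ is irreducible. There cannot be exactly two optimal vertices, because they would form a critical edge. Three distinct vertices are never collinear, so a point where they are all optimal is a common zero of two irreducible polynomials that are not proportional. Such points lie in an algebraic set of codimension at least two.

The complement of this set in $\Omega$ is connected and dense. On it the optimal vertex is unique and locally constant, hence constant. Thus $h(u,x)=uAx$ on the closure of $\Omega$, for a single vertex $A$. This gives both finiteness properties, with rational cones and coefficients. The remaining claims follow from Section 3 and from the membership in NP of mixed integer linear feasibility.

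(ii) Let the critical edge be $[A,A+D]$, exposed by $(u_0,x_0)$. It is also exposed by all nearby pairs with $uDx=0$.

Both kernels of $D$ have codimension at least two. Hence we can move $x_0$ slightly within $\{x:u_0Dx=0\}$ to obtain $Dx_0\ne0$. We then replace $x_0$ by a nearby rational point, and $u_0$ by a nearby rational point with $u_0Dx_0=0$ and $u_0D\ne0$.

Choose rational $u',x'$ with $u'Dx_0=u_0Dx'=1$. By subtracting a multiple of $x_0$ from $x'$ we also obtain $u'Dx'=0$. For $x=\alpha x_0+\beta x'$ we then have

$$(u_0+su')\,Dx=\beta+s\alpha$$

With a small rational $\rho>0$, consider the constraints

$$
\begin{aligned}
&\alpha\ge1,\qquad|\beta|\le\rho\alpha,\qquad0\le b\le\alpha,\qquad x=\alpha x_0+\beta x'\\
&y\in\mathbf Ux,\qquad u'(y-Ax)=b,\qquad a\le u_0(y-Ax)
\end{aligned}\tag{10}
$$

The pair $(u_0-(\beta/\alpha)u',\,x)$ exposes the edge. Therefore $u_0(y-Ax)\le b\beta/\alpha$ for every admissible $y$, and equality is attained at $y=(A+(b/\alpha)D)\,x$. So (10) represents $a\alpha\le b\beta$ within the stated bounds. Applying it also to $(\alpha,-\beta,-a,b)$, we represent

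$$E(\alpha,\beta,a,b):\qquad a\alpha=b\beta,\quad\alpha\ge1,\quad|\beta|\le\rho\alpha,\quad0\le b\le\alpha$$

For $b\ge0$, we have $w=b\beta$ if and only if $E(\alpha,\beta,a,b)$ and $E(\alpha,w,a,1)$ hold for some $\alpha$ and $a$, since the bounds are met by taking $\alpha$ large. An arbitrary $b$ is a difference of two nonnegative numbers. Hence multiplication is representable on all of $\mathbb R^2$.

Systems of polynomial equations can now be translated into (1) in polynomial time, with real or integer unknowns. Every semialgebraic set defined over $\mathbb Q$ is a projection of the solution set of such a system. The three claims follow. ■

The criterion is especially simple when the entries depend affinely on interval parameters.

**Corollary 1:** *Let $\mathbf U=\{A_0+\sum_k\theta_kA_k:-1\le\theta_k\le1\}$, with rational matrices and $A_k\ne0$ for $k\ge1$, and let $\mathbb K=\mathbb Q$. If some $A_k$, $k\geq 1$, has rank at least two, $\mathrm{LP}(\mathbf U)$ is $\exists\mathbb R$-complete. Otherwise write $A_k=e_kf_k$. The problem is polynomial if no $f_kx$ changes sign on $C$, and NP-complete otherwise.*

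**Proof:** Every edge is parallel to some $A_k$. If $A_k$ has rank at least two, the irreducible polynomial $uA_kx$ vanishes on a hypersurface in $\mathbb R^p\times\operatorname{int}C$. At a generic point of it, $uA_lx\ne0$ for every $A_l$, $l\ge1$, not proportional to $A_k$. This point exposes a critical edge.

If all ranks are one there is no critical edge, and $h=uA_0x+\sum_k|ue_k|\,|f_kx|$. A sum of convex functions is linear only if each term is affine, which gives the condition for separability. ■

Consider in particular the situation described in [18], where the variables are nonnegative and groups of entries stand for the same physical quantity. For a fixed block, the problem is polynomial if every variable group fills a submatrix, and $\exists\mathbb R$-complete otherwise.

## 7. DUALITY ANALYSIS

It remains to treat the row-finite sets and the last statement of Theorem 1. Let $\mathbf U$ be row-finite. Replace each block by (5), and then write each variable as a difference of two nonnegative ones. The feasible set takes the reverse convex form

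$$F=\{z:\ g_i(z)\ge0,\ i=1,\dots,m\}\subset\mathbb R^n_+,\qquad g_i(z)=\max_{(\alpha,\beta)\in G_i}(\alpha z+\beta)$$

Each $G_i$ is either a point, for a linear constraint, or an affine image of $\mathbf U$.

The set $F$ need not be a finite union of convex sets. However, one of its points can be isolated by reversing some of the inequalities. The reversal goes back to Ueing [19], and the finiteness of the set of extreme points to Hillestad and Jacobsen [9]. We combine these ideas with duality to obtain a short certificate, without any smoothness or regularity assumption.

For $I\subset\{1,\dots,m\}$ and a row vector $c$, consider the following system in $z$ and $(\mu_i,\alpha_i,\beta_i)_{i\in I}$:

$$
\begin{aligned}
&g_i(z)\le0,\qquad\mu_i\ge0,\qquad(\alpha_i,\beta_i)\in\mu_iG_i\qquad i\in I\\
&\sum_{i\in I}\alpha_i=c,\qquad c\,z+\sum_{i\in I}\beta_i\ge0
\end{aligned}\tag{11}
$$

This is an instance of $\mathrm{Conv}(\mathbf U)$, and it remains one if an inequality $g_j(z)<0$ is added.

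**Theorem 5:** *The set $F$ is nonempty if and only if there are $I$ and $c\in\{1,\dots,4^m\}^n$ such that (11) is feasible and, for each $j$, becomes infeasible when $g_j(z)<0$ is added.*

**Proof:** If such $I$ and $c$ exist, any solution of (11) has $z\in F$.

Conversely let $F\ne\emptyset$. For $z\in F$ put $I(z):=\{i:g_i(z)=0\}$. If $g_i(z')\le0$ for all $i\in I(z)$, then

$$z-\delta\,(z'-z)\in F\qquad\text{for small }\delta>0\tag{12}$$

Indeed, for $i\in I(z)$ convexity gives $g_i(z-\delta(z'-z))\ge(1+\delta)g_i(z)-\delta g_i(z')\ge0$. The other constraints hold by continuity.

Call $z\in F$ *extreme* if it is not interior to a segment with endpoints in $F$. If $z'\in F$, $z'\ne z$ and $I(z')=I(z)$, then (12) shows that $z$ is not extreme. So there are at most $2^m$ extreme points. Two of them have the same value of $cz$ for at most a fraction $4^{-m}$ of the admissible vectors $c$. Hence some $c$ gives them all different values.

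Since $c>0$ and $F\subset\mathbb R^n_+$ is closed, the minimizers of $cz$ on $F$ form a nonempty compact set. The extreme points of its convex hull are extreme in $F$. Therefore the minimizer is unique. Denote it by $\hat z$ and put $I:=I(\hat z)$. By (12), $\hat z$ is also the unique *maximizer* of $cz$ on the convex set

$$S:=\{z:\ g_i(z)\le0,\ i\in I\}$$

For $i\in I$ choose $(\hat\alpha_i,\hat\beta_i)\in G_i$ with $\hat\alpha_i\hat z+\hat\beta_i=0$. If $\hat\alpha_id\ge0$ for all $i\in I$, then $\hat z+\delta d\in F$ for small $\delta>0$, and so $cd\ge0$. By Farkas' lemma $c=\sum_i\mu_i\hat\alpha_i$ with $\mu\ge0$. Thus $\hat z$ and $(\alpha_i,\beta_i):=\mu_i(\hat\alpha_i,\hat\beta_i)$ solve (11).

Now take any solution of (11). Since $\hat z\in S$, we have $\alpha_i\hat z+\beta_i\le0$ for $i\in I$. Summing gives $c\hat z\le-\sum_i\beta_i\le cz$. As $z\in S$, uniqueness yields $z=\hat z$. Hence no solution of (11) has $g_j(z)<0$. ■

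The pair $(I,c)$ has polynomial length and is checked by $m+1$ oracle calls. So $\mathrm{LP}(\mathbf U)\in\mathrm{NP}^{\mathrm{Conv}}$ for every row-finite $\mathbf U$.

This bears on the question of [14] about concave constraints. For instance, packing discs of given rational radii in a rectangle is an instance of Example 5 with $C=\mathbb R^2$. It is therefore in NP relative to semidefinite feasibility, and it can be $\exists\mathbb R$-complete only if the same holds for all of $\exists\mathbb R$.

**Proof of the last statement of Theorem 1:** Membership of $\mathrm{Conv}(\mathbf U)$ in $\exists\mathbb R$ is clear. For the complement we use facial reduction [6]; the semidefinite case is due to Ramana [17].

With copies and slack variables, an instance becomes a system of linear equations on a product $S_1\times\dots\times S_r\subset\mathbb R^n$. Each factor is a line, an open or closed half-line, or one of the cones (3). Suppose that the instance is infeasible and that the factors are nonempty. By proper separation, some linear combination $\ell(z)=0$ of the equations has $\ell\ge0$ on the product, without $\ell$ vanishing identically there. If the equations are themselves inconsistent, take $\ell=1$.

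We can write $\ell=\sum_k\ell_k$, where $\ell_k$ is affine in the variables of $S_k$ and nonnegative on $S_k$. Replacing each $S_k$ by $S_k\cap\{\ell_k=0\}$ loses no solution and lowers the dimension of the product. After at most $n+1$ such steps some factor is empty.

At every step, each factor is the intersection of the original one with an affine subspace of a space of bounded dimension. It is thus described by a bounded number of real parameters. The nonnegativity of $\ell_k$, the description of the next factor and the emptiness of a factor are fixed first-order conditions on these parameters, and they have fixed quantifier-free equivalents. The whole sequence is therefore certified by an existential formula of polynomial length. ■
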